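\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\deff}{d_{\mathrm{eff}}}

\title{On the Exact Efficiency Threshold of Barlow Twins:\\
Sharp Fisher Information Bounds at Nonzero Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barlow Twins is designed to spread information over all dimensions of a
representation. Zhang proposed to measure this by an efficiency $\eta$,
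computed from the spectrum of an average Fisher Information Matrix (FIM),
and argued that $\eta=1$ at zero loss. We determine what a nonzero loss
guarantees, allowing arbitrary augmentations and non-Gaussian
representations. For the FIM of the data given a noisy representation, and
under a Poincar\'e inequality, we give an explicit threshold that ensures
$\eta=1$, or more generally that fewer than $m$ dimensions are lost. For every
$m$, positive loss level, noise level and redundancy weight $\lambda\le1$,
this is the best threshold that is independent of the width. The proof rests
on an optimal lower bound for the estimation error matrix in Gaussian noise,
which improves a bound of Klartag and Ordentlich. For the covariance spectrum
we find the exact trade-off between loss and efficiency at every finite
width, with no regularity assumption.
\end{abstract}

\section{Introduction}

Self-supervised learning (SSL) trains an encoder by comparing augmented views
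of unlabeled data. Barlow Twins \cite{zbontar} does so by penalizing the
deviation of the cross-correlation matrix $C$ of two views from the identity.
One aim is to prevent \emph{dimensional collapse} \cite{hua}, in which only a
few of the $d$ output directions carry information.

Zhang \cite{zhang} measures collapse by the \emph{representation efficiency}
$\eta$, the fraction of the eigenvalues of an average FIM needed to capture
a share $1-\epsilon$ of its trace. The main result there
\cite[Theorem 12]{zhang} asserts that $C=I$ implies $\eta=1$, for Lipschitz
encoders and augmentations that add isotropic Gaussian noise to the
representation. This statement needs repair in three places. Nonzero additive
noise makes $C=I$ impossible. The FIM as literally defined is the same for
every encoder. Finally, even a scalar matrix has $\eta=1$ only if
$\epsilon d<1$. We therefore use an FIM that depends on the encoder, and ask
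for which values of $\epsilon d$ and of the loss $\Loss$ the conclusion holds.

Spectral descriptions of Barlow Twins \cite{balestriero,dai} concern its
minimizers. Away from minimizers, Tan et al.\ \cite[Theorems 4.3 and 4.13]{tan}
bound matrix entropic quantities of the embedding covariances by the loss.
Their bounds contain a term $\sqrt{d\Loss}$ and are shown to be tight at zero
loss. On the Fisher information side, the closest result is the
Poincar\'e-based estimation bound of Klartag and Ordentlich
\cite[Theorem 1.1 and Corollary 1.3]{ko}. Our contributions are as follows.

\begin{enumerate}
\item We find the exact trade-off between the loss and the effective
dimension of the covariance, for every width and every weight $\lambda\le1$
(Theorem~\ref{thm:cov}). The weight used in \cite{zbontar} is $5\cdot10^{-3}$.
\item We bound the FIM from below in terms of the covariance, the Poincar\'e
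constant $K$ and the noise level $\sigma$
(Proposition~\ref{prop:fim}). The bound improves the one that follows from
\cite{ko} and is optimal (Lemma~\ref{lem:clip}).
\item We prove that, for $\Loss\le\lambda\le1$,
\[
\epsilon d<h\bigl(1-\sqrt{\Loss/\lambda}\bigr)\ \Longrightarrow\ \eta=1,
\qquad
h(\nu)=\frac{(1+\sigma^2)\,\nu}{\sigma^2+\nu+\frac{2K}{2K+\sigma^2}(K-\nu)} .
\]
For $K>1$ and any positive loss level, no larger threshold is valid at all
widths, even for Gaussian data. We also find the exact threshold for losing
any fixed number of dimensions (Theorem~\ref{thm:main}).
\end{enumerate}

\section{Theoretical Framework}

\subsection{The Statistical Manifold of Posteriors}

Let $x$ be a random augmented input and $z=f(x)\in\mathbb R^d$ its centered
representation. Write $R=\E zz^\top$, with eigenvalues
$\nu_1\ge\dots\ge\nu_d$. As in \cite{zhang}, fix $\sigma>0$ and observe
\[
t=z+\sigma g,\qquad g\sim\mathcal N(0,I)\text{ independent of }x .
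\]
The family $p(t\mid z)$ has FIM $\sigma^{-2}I$, even for a constant encoder.
To bring in the encoder, \cite[Proposition 9]{zhang} turns to the law of the
data given the representation, and proposes the leading-order eigenvalues
\begin{equation}\label{eq:proposed}
\sigma^{-2}\,\nu_i/(\nu_i+\sigma^2L^2),
\end{equation}
where $L$ is the Lipschitz constant. We make that step precise by using the
Fisher metric \cite{amari} of the posteriors $p(x\mid t)$.

\begin{definition}[Average FIM]
We set
\[
\bar G=\E\bigl[\nabla_t\log p(x\mid t)\,(\nabla_t\log p(x\mid t))^\top\bigr],
\qquad H=\sigma^2(1+\sigma^2)\,\bar G .
\]
\end{definition}

The next lemma is standard. It shows that a Gaussian $z$ has exactly the
spectrum \eqref{eq:proposed} with $L=1$, and that $H=I$ for
$z\sim\mathcal N(0,I)$.

\begin{lemma}[FIM as Estimation Error]\label{lem:mmse}
Let $M=\E\Cov(z\mid t)$. Then $\bar G=\sigma^{-4}M$ and
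\[
H\preceq(1+\sigma^2)R(R+\sigma^2I)^{-1},
\]
with equality for Gaussian $z$. If $\tr R=d$, then $\tr H\le d$.
\end{lemma}

\begin{proof}
The density of the posterior with respect to the law of $x$ is proportional to
$\exp(t\cdot z/\sigma^2-|z|^2/(2\sigma^2))$. Its score is thus
$(z-\E[z\mid t])/\sigma^2$, which gives $\bar G=\sigma^{-4}M$. Next,
$u^\top Mu=\min_\phi\E(u\cdot z-\phi(t))^2$. The best linear $\phi$ has error
$\sigma^2u^\top R(R+\sigma^2I)^{-1}u$, and it is optimal when $z$ is Gaussian.
The trace bound follows from the concavity of $\nu/(\nu+\sigma^2)$.
\end{proof}

From the formula for $M$, an orthogonal map $z\mapsto Uz$ replaces $H$ by
$UHU^\top$, and independent blocks of coordinates make $H$ block diagonal.

\begin{assumption}[Poincar\'e Inequality]\label{ass:poincare}
For every smooth $F:\mathbb R^d\to\mathbb R$ with $F(z)\in L^2$,
\[
\Var F(z)\le K\,\E|\nabla F(z)|^2 .
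\]
\end{assumption}

If $f$ is $L$-Lipschitz and $x$ has Poincar\'e constant $C_P$, the chain rule
gives this with $K=C_PL^2$. For standard Gaussian inputs $C_P=1$. Linear test
functions show that $R\preceq KI$.

\subsection{Representation Efficiency}

\begin{definition}[Effective Dimension and Efficiency, after \cite{zhang}]
Let $A\ne0$ be positive semidefinite with eigenvalues
$\mu_1\ge\dots\ge\mu_d$, and let $0<\epsilon<1$. Let $\deff(A)$ be the least
$k$ with $\sum_{i\le k}\mu_i\ge(1-\epsilon)\tr A$. The representation
efficiency is $\eta=\deff(\bar G)/d$.
\end{definition}

For $1\le m<d$, write $T_m(A)=\sum_{i>d-m}\mu_i/\tr A$. Then
\begin{equation}\label{eq:tail}
\deff(A)\le d-m\iff T_m(A)\le\epsilon .
\end{equation}
A white representation from a Lipschitz encoder need not be efficient, so
Assumption~\ref{ass:poincare} cannot simply be dropped.

\begin{proposition}[Whiteness Is Not Enough]\label{prop:white}
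For all $d,\sigma,\epsilon$ there is a data distribution for which the
identity encoder has $R=I$ and $\eta=1/d$.
\end{proposition}

\begin{proof}
Take independent coordinates with $z_1\sim\mathcal N(0,1)$. For $i\ge2$, let
$z_i$ equal each of $\pm a$ with probability $1/(2a^2)$, and $0$ otherwise.
Then $R=I$ and $M$ is diagonal. Rounding $t_i$ to $\{0,\pm a\}$ gives
$M_{ii}\le4a^2\,\mathbb P(\sigma|g_i|\ge a/2)$ for $i\ge2$. This tends to $0$
as $a\to\infty$, while $M_{11}=\sigma^2/(1+\sigma^2)$.
\end{proof}

\section{Analysis of Barlow Twins}

\subsection{The Objective and the Two Views}

Let $z^A,z^B$ be the embeddings of the two views, with every coordinate
standardized to mean $0$ and variance $1$. We regard the standardization as
part of the encoder. With $C=\E z^A(z^B)^\top$ and $\lambda>0$, the loss is
\begin{equation}\label{eq:loss}
\Loss=\sum_i(1-C_{ii})^2+\lambda\sum_{i\ne j}C_{ij}^2
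=\lambda\|I-C\|_F^2+(1-\lambda)\sum_i(1-C_{ii})^2 .
\end{equation}
Put $\lambda_*=\min(\lambda,1)$. It remains to say which representation $z$
is being measured.

\begin{assumption}[Views]\label{ass:views}
One of the following holds.
\begin{enumerate}
\item[(a)] The pair $(z^A,z^B)$ has an arbitrary joint law, and $z$ is one of
the two, chosen by a fair coin. If the views are identically distributed,
$z$ has the law of $z^A$.
\item[(b)] Before standardization, the second embedding is the first plus a
noise uncorrelated with it, and $z=z^A$.
\end{enumerate}
\end{assumption}

In both cases $R$ has unit diagonal, so $\tr R=d$, and
Assumption~\ref{ass:poincare} requires $K\ge1$. Case (b) contains the
augmentation model of \cite{zhang}. In that case $C=R\Delta$, where $\Delta$
is diagonal and $\Delta_{ii}\in(0,1]$ is the ratio of the standard deviations
of coordinate $i$ before and after the noise is added. Hence $\Loss>0$
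whenever the noise has nonzero variance.

\subsection{From the Cross-Correlation Matrix to the FIM}

We pass first from the loss to $R$, and then from $R$ to the FIM.

\begin{lemma}[Small Eigenvalues Cost Loss]\label{lem:deficit}
Under Assumption~\ref{ass:views}, let $u_1,\dots,u_d$ be orthonormal
eigenvectors of $R$. Then $u_i^\top(I-C)u_i\ge1-\nu_i$, and
\[
\sum_i(1-\nu_i)_+^2\le\Loss/\lambda_* .
\]
\end{lemma}

\begin{proof}
In case (a),
\[
u_i^\top Cu_i=\E(u_i\cdot z^A)(u_i\cdot z^B)
\le\tfrac12\E(u_i\cdot z^A)^2+\tfrac12\E(u_i\cdot z^B)^2=\nu_i .
\]
In case (b), $u_i^\top Cu_i=\nu_i\,u_i^\top\Delta u_i\le\nu_i$. The sum in the
statement is therefore at most $\|I-C\|_F^2\le\Loss/\lambda_*$.
\end{proof}

\begin{theorem}[Exact Trade-off for the Covariance]\label{thm:cov}
Let $1\le m<d$ and $k=d-m$. Under Assumption~\ref{ass:views},
\begin{equation}\label{eq:cov}
d\,T_m(R)\ \ge\ m-\sqrt{\frac{m(k+\lambda_*m)}{\lambda_*d}\,\Loss}\ .
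\end{equation}
If $\lambda\le1$, equality is attained at every value of $\Loss$ for which
the right side is nonnegative. The least loss compatible with
$\deff(R)\le k$ is then exactly
\[
\frac{\lambda d\,(m-\epsilon d)_+^2}{m\,(k+\lambda m)} .
\]
\end{theorem}

\begin{proof}
The loss is nondecreasing in $\lambda$, so we may assume $\lambda\le1$. Let
$Q=\sum_{i>k}u_iu_i^\top$ and $q=\sum_iQ_{ii}^2$. Then $q\ge m^2/d$ and
$\sum_{i\ne j}Q_{ij}^2=m-q$. Lemma~\ref{lem:deficit} and the Cauchy--Schwarz
inequality give
\[
m-\sum_{i>k}\nu_i\le\tr\bigl(Q(I-C)\bigr)
\le\sqrt{\Loss}\,\sqrt{q+(m-q)/\lambda}.
\]
The right side is nonincreasing in $q$. Substituting $q=m^2/d$ proves
\eqref{eq:cov}.

For equality, take an orthogonal projection $Q$ of rank $m$ with constant
diagonal $m/d$. It exists because every real symmetric matrix is orthogonally
similar to one with constant diagonal \cite{horn}. For $\delta\in[0,1]$, put
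$\alpha=(1-\lambda)m\delta/(k+\lambda m)$ and
\[
R=(1-\delta)Q+(1+m\delta/k)(I-Q),\qquad C=(1-\delta)Q+(1+\alpha)(I-Q).
\]
Then $R$ has unit diagonal and $0\preceq C\preceq R$. These matrices are
realized by adding two independent $\mathcal N(0,R-C)$ vectors to a common
$\mathcal N(0,C)$ vector. We have $d\,T_m(R)=m-m\delta$, and
\eqref{eq:loss} gives
\[
\Loss=\lambda(m\delta^2+k\alpha^2)+(1-\lambda)\frac{(m\delta-k\alpha)^2}{d}
=\frac{\lambda dm\delta^2}{k+\lambda m}.
\]
This is equality in \eqref{eq:cov}. The last assertion follows from
\eqref{eq:tail}.
\end{proof}

Theorem~\ref{thm:cov} uses only second moments, so it also applies to a finite
batch. Its lower bound holds as well for the spectrum \eqref{eq:proposed}.
Indeed, with $c=1/(\nu_k+\sigma^2L^2)$, the number
$\nu_i/(\nu_i+\sigma^2L^2)$ is at most $c\nu_i$ for $i\le k$ and at least
$c\nu_i$ for $i>k$, so the share of the tail can only grow.

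For non-Gaussian $z$, the FIM is not a function of $R$, and we need two
further lemmas. The first is Bhattacharyya's variance bound \cite{bhatt} for
the Gaussian location family. Below, $|\nabla^j\psi|^2$ is the sum of the
squared derivatives over all ordered $j$-tuples of indices.

\begin{lemma}[Variance Added by the Noise]\label{lem:bessel}
Suppose $\E\phi(t)^2<\infty$ and let $\psi(y)=\E\phi(y+\sigma g)$. Then $\psi$
is smooth, and
\[
\E\phi(t)^2\ge\sum_{j\ge0}\frac{\sigma^{2j}}{j!}\E|\nabla^j\psi(z)|^2 .
\]
\end{lemma}

\begin{proof}
Choose $y_0$ with $\E\phi(y_0+\sigma g)^2<\infty$. The likelihood ratio of
$\mathcal N(y,\sigma^2I)$ to $\mathcal N(y_0,\sigma^2I)$ is a smooth function
of $y$ with values in $L^2(\mathcal N(y_0,\sigma^2I))$. Thus $\psi$ is smooth
and may be differentiated under the integral sign. For a multi-index $\alpha$
this gives
$\sigma^{|\alpha|}\partial^\alpha\psi(y)
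=\E[\phi(y+\sigma g)\,\mathrm{He}_\alpha(g)]$,
where the Hermite polynomials $\mathrm{He}_\alpha/\sqrt{\alpha!}$ are
orthonormal. Apply Bessel's inequality for each $y$, and average over $y=z$.
\end{proof}

The second lemma gains from treating linear functions separately in the
Poincar\'e inequality. Related devices appear in Johnson and Barron \cite{jb}
and in the Stein discrepancy bound of Courtade, Fathi and Pananjady \cite{cfp}.

\begin{lemma}[Splitting off the Linear Part]\label{lem:split}
Suppose Assumption~\ref{ass:poincare} holds and $R\prec KI$. Let $F$ be smooth
with $F(z),\nabla F(z)\in L^2$. Put $b=\E\nabla F(z)$ and
$V=\E|\nabla F(z)-b|^2$. By orthogonal projection, write
\[
F(z)=\E F(z)+(b+c)\cdot z+F_\perp ,
\]
where $F_\perp$ is centered and uncorrelated with $z$. Then
\[
V\ge c^\top R(KI-R)^{-1}c+\E F_\perp^2/K .
\]
\end{lemma}

\begin{proof}
For $v\in\mathbb R^d$, apply Assumption~\ref{ass:poincare} to
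$y\mapsto F(y)+(v-b)\cdot y$. This yields
\[
(c+v)^\top R(c+v)+\E F_\perp^2\le K(V+|v|^2).
\]
For $v=R(KI-R)^{-1}c$ we have
$(c+v)^\top R(c+v)-K|v|^2=Kc^\top R(KI-R)^{-1}c$.
\end{proof}

For $s>0$, define
\begin{equation}\label{eq:h}
\tau_s=\sigma^2+\frac{\sigma^4}{2s},\qquad
h_s(\nu)=\frac{(1+\sigma^2)\,\nu}{\sigma^2+\nu+(K-\nu)\sigma^2/\tau_s},\qquad
\kappa_s=\frac1{h_s(1)}=1+\frac{K-1}{1+\sigma^2}\cdot\frac{2s}{2s+\sigma^2}.
\end{equation}
Since $\sigma^2/\tau_s<1$, each $h_s$ is increasing and concave on $[0,K]$,
with $h_s(0)=0$. We write $h=h_K$ and $\kappa=\kappa_K$. We also set
$K_0=(3K^2+\sigma^2)/(3K+\sigma^2)$, so that $1<K_0<K$ when $K>1$.

\begin{proposition}[FIM and Representation Covariance]\label{prop:fim}
Every centered $z$ satisfying Assumption~\ref{ass:poincare} has
$H\succeq h(R)$. If $R=I$ and $K>1$, then moreover
$H\succeq\kappa_{K_0}^{-1}I$.
\end{proposition}

\begin{proof}
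We may assume $R\prec KI$, since we can otherwise enlarge $K$ and pass to the
limit. Fix $u\in\mathbb R^d$, let $\phi(t)=\E[u\cdot z\mid t]$, and let $\psi$
be as in Lemma~\ref{lem:bessel}. By that lemma, $\psi$ and all its
derivatives are square integrable. Since $\psi(z)=\E[\phi(t)\mid z]$,
\begin{equation}\label{eq:biasvar}
u^\top Mu=\E(u\cdot z-\psi(z))^2+\bigl(\E\phi(t)^2-\E\psi(z)^2\bigr).
\end{equation}
Let $b,c,V$ be the quantities of Lemma~\ref{lem:split} for $F=\psi$.

\emph{Step 1: the variance term.}
The Poincar\'e inequality, applied to each $\partial_i\psi$, gives
$V\le K\E|\nabla^2\psi(z)|^2$. Also $\E|\nabla\psi(z)|^2=|b|^2+V$. The terms
$j=1,2$ of Lemma~\ref{lem:bessel} therefore give, for $s=K$,
\begin{equation}\label{eq:key}
\E\phi(t)^2-\E\psi(z)^2\ge\sigma^2|b|^2+\tau_sV .
\end{equation}

\emph{Step 2: \eqref{eq:key} implies $H\succeq h_s(R)$.}
The first term of \eqref{eq:biasvar} is at least $(u-b-c)^\top R(u-b-c)$.
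Write the vectors in an eigenbasis of $R$. By \eqref{eq:key} and
Lemma~\ref{lem:split},
\begin{align*}
u^\top Mu
&\ge\sum_{i:\,\nu_i>0}\Bigl[\nu_i(u_i-b_i-c_i)^2+\sigma^2b_i^2
 +\frac{\tau_s\nu_i}{K-\nu_i}c_i^2\Bigr]\\
&\ge\sum_{i:\,\nu_i>0}u_i^2
 \Bigl(\frac1{\nu_i}+\frac1{\sigma^2}+\frac{K-\nu_i}{\tau_s\nu_i}\Bigr)^{-1}
=\frac{\sigma^2}{1+\sigma^2}\,u^\top h_s(R)u .
\end{align*}
The second inequality is Cauchy--Schwarz for
$u_i=(u_i-b_i-c_i)+b_i+c_i$. As $H=(1+\sigma^2)M/\sigma^2$, the first claim
follows.

\emph{Step 3: the case $R=I$.}
It suffices to prove \eqref{eq:key} for $s=K_0$. Put
$\omega=1+\sigma^2/(3K)$, so that $K_0=1+(K-1)/\omega\ge K/\omega$. Apply
Lemma~\ref{lem:split} to $F=\partial_i\psi$, and call its quantities
$b',c',V'$. Since $V'\le K\E|\nabla^2F(z)|^2$,
\begin{align*}
\E|\nabla F(z)|^2+\frac{\sigma^2}3\E|\nabla^2F(z)|^2
&\ge|b'|^2+\omega V'
\ge|b'|^2+\frac{\omega|c'|^2}{K-1}+\frac\omega K\E F_\perp^2\\
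&\ge\frac{|b'+c'|^2+\E F_\perp^2}{K_0}=\frac{\Var F(z)}{K_0}.
\end{align*}
Sum over $i$ and multiply by $\sigma^4/2$. The terms $j=2,3$ of
Lemma~\ref{lem:bessel} thus total at least $\sigma^4V/(2K_0)$, as required.
\end{proof}

For comparison, Klartag and Ordentlich \cite[Theorem 1.1]{ko} prove
$\Var\E[F(z)\mid t]\le\frac K{K+\sigma^2}\Var F(z)$ for all $F$ with
$F(z)\in L^2$. For linear $F$ this reads
\begin{equation}\label{eq:ko}
H\succeq\frac{1+\sigma^2}{K+\sigma^2}\,R ,
\end{equation}
which corresponds to $s=\infty$ in \eqref{eq:h}. Proposition~\ref{prop:fim} is
strictly stronger at every eigenvalue $\nu\in(0,K)$. For white $z$ and large
$\sigma$, it improves the bound on the condition number of $\bar G$ from
$1+O(\sigma^{-2})$ to $1+O(\sigma^{-4})$.

\subsection{Extremal Encoders}

To show that $h$ is optimal, we store a second copy of one coordinate in the
norm of many others. The covariance does not detect this redundancy, but the
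FIM does.

\begin{lemma}[A Norm-Clipping Encoder]\label{lem:clip}
Let $0<\nu<K$ and $0<s<K$. Put $a=\sqrt{K-\nu}$, and let
$(\xi,y)\in\mathbb R\times\mathbb R^n$ be standard Gaussian. There is
$\rho=\rho_n$ such that
\[
z=(\sqrt\nu\,\xi,\ w),\qquad
w=\min\bigl\{\sqrt K|y|,\ (\rho+a\xi)_+\bigr\}\frac y{|y|}
\quad(w=0\text{ if }y=0),
\]
is centered, has covariance $\diag(\nu,sI_n)$, and is a $\sqrt K$-Lipschitz
function of $(\xi,y)$. Moreover,
$\limsup_{n\to\infty}H_{11}\le h_s(\nu)$.
\end{lemma}

\begin{proof}
\emph{Lipschitz constant.}
The vector $w$ is the projection of $\sqrt Ky$ onto the ball of radius
$(\rho+a\xi)_+$, so the map is Lipschitz. It suffices to bound its derivative
almost everywhere. Off a null set we locally have $w=0$, or $w=\sqrt Ky$, or
$w=(\rho+a\xi)y/|y|$ with $0<\rho+a\xi<\sqrt K|y|$. In the first two cases the
derivative has norm at most $\sqrt K$. In the third, the derivative in the
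direction $(\alpha,v)$ has squared length
\[
\nu\alpha^2+a^2\alpha^2+\frac{(\rho+a\xi)^2}{|y|^2}|v_\perp|^2
\le K(\alpha^2+|v|^2),
\]
where $v_\perp$ is the part of $v$ orthogonal to $y$.

\emph{Covariance.}
As $\rho$ runs over $\mathbb R$, $\E|w|^2$ increases continuously from $0$ to
$Kn$. Choose $\rho_n$ with $\E|w|^2=sn$. The orthogonal invariance of $y$
gives the stated mean and covariance. For $\rho=p\sqrt n$ with $p>0$ fixed,
$\E|w|^2/n\to\min(K,p^2)$. By monotonicity, $\rho_n/\sqrt n\to\sqrt s$.

\emph{Estimating $\xi$.}
Write $t=(t_1,t')$ and $g=(g_1,g')$, and consider
\[
S=\frac{|t'|^2-\rho^2-\sigma^2n}{2\rho}=\frac{|w|^2-\rho^2}{2\rho}+N,
\qquad
N=\frac{\sigma\,w\cdot g'}\rho+\frac{\sigma^2(|g'|^2-n)}{2\rho}.
\]
The variable $N$ has mean zero given $(\xi,y,g_1)$, and its two terms are
uncorrelated. Hence
\[
\E N^2=\frac{\sigma^2sn}{\rho^2}+\frac{\sigma^4n}{2\rho^2}\longrightarrow\tau_s .
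\]
Let $Y=(|w|^2-\rho^2)/(2\rho)-a\xi$. On the event
$\{0\le\rho+a\xi\le\sqrt K|y|\}$ we have $Y=a^2\xi^2/(2\rho)$. Because
$0<s<K$, Gaussian and chi-square tail bounds show that the complement has
probability exponentially small in $n$. Also $\|Y\|_{L^4}=O(\sqrt n)$, since
$|w|^2\le K|y|^2$. Thus $Y\to0$ in $L^2$.

Put $P=1+\nu/\sigma^2+a^2/\tau_s$ and
$\hat\xi=(\sqrt\nu\,t_1/\sigma^2+aS/\tau_s)/P$. Since $S=a\xi+N+Y$,
\[
P(\xi-\hat\xi)=\xi-\sqrt\nu\,g_1/\sigma-aN/\tau_s-aY/\tau_s .
\]
The variables $\xi,g_1,N$ are uncorrelated, so
$\E(\xi-\hat\xi)^2\to1/P$. Therefore $\limsup M_{11}\le\nu/P$, and
$\limsup H_{11}\le(1+\sigma^2)\nu/(\sigma^2P)=h_s(\nu)$.
\end{proof}

Letting $s\uparrow K$ shows that $h(\nu)$ in Proposition~\ref{prop:fim} cannot
be increased at any $\nu\in(0,K)$. We still have to standardize this encoder
and make its loss small.

A \emph{Gaussian system} will mean the following. The clean input is standard
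Gaussian. Each view is obtained by shrinking some coordinates and adding
independent Gaussian noise, so that it is again standard Gaussian. Both views
pass through one $\sqrt K$-Lipschitz encoder with standardized outputs. Such a
system satisfies Assumptions~\ref{ass:poincare} and \ref{ass:views}(a).

\begin{lemma}[One Weak Direction at Small Loss]\label{lem:block}
Let $K>1$, $0\le\delta<1$ and $\zeta>0$. There is a Gaussian system with
$\Loss\le\lambda\delta^2+\zeta$ in which $H$ has an eigenvalue at most
$h(1-\delta)+\zeta$.
\end{lemma}

\begin{proof}
Put $\nu=1-\delta$. Choose $s\in(1,K)$ and then $n$ so that
Lemma~\ref{lem:clip} gives $H_{11}\le h(\nu)+\zeta$. Let $D$ be a large power
of two, and put
\[
p=D-n-1,\qquad \gamma=(D-\nu-ns)/p=1+O(1/D).
\]
For large $D$ we have $0<\gamma\le K$. Let $U$ be a normalized Hadamard matrix
of order $D$, that is, an orthogonal matrix with entries $\pm D^{-1/2}$. On
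inputs $(\xi,y,e)\in\mathbb R\times\mathbb R^n\times\mathbb R^p$, use the
$\sqrt K$-Lipschitz encoder
\[
f(\xi,y,e)=U\bigl(\sqrt\nu\,\xi,\ w(\xi,y),\ \sqrt\gamma\,e\bigr).
\]
Its covariance is $R=U\diag(\nu,sI_n,\gamma I_p)U^\top$. Every diagonal entry
equals $(\nu+ns+p\gamma)/D=1$, so the outputs are standardized. Appending $e$
and applying $U$ preserve the existence of an eigenvalue of $H$ that is at
most $h(\nu)+\zeta$.

The augmentation keeps $\xi$ and $e$, and replaces $y$ by
$\sqrt q\,y+\sqrt{1-q}\,y'$ with a fresh standard Gaussian $y'$. By orthogonal
invariance, $\E w^A(w^B)^\top=\chi(q)I_n$ for a continuous function $\chi$.
Given $\xi$, the vectors $w^A,w^B$ are centered, and they are independent if
$q=0$. Hence $\chi(0)=0$, while $\chi(1)=s>1$. Choose $q$ with $\chi(q)=1$.
Then $C=U\diag(\nu,I_n,\gamma I_p)U^\top$, so
\[
\|I-C\|_F^2=\delta^2+p(1-\gamma)^2,\qquad 1-C_{ii}=n(s-1)/D .
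\]
By \eqref{eq:loss}, $\Loss=\lambda\delta^2+O(1/D)$. Take $D$ large.
\end{proof}

\subsection{The Exact Efficiency Threshold}

For $m\ge1$ and $r\ge0$, define
\[
\Phi_m(r)=\min\Bigl\{\sum_{i=1}^mh(1-\delta_i):\
\delta\in[0,1]^m,\ \sum_{i=1}^m\delta_i^2\le r\Bigr\}.
\]
This quantity does not depend on $d$, and
$\Phi_1(r)=h\bigl((1-\sqrt r)_+\bigr)$.

\begin{theorem}[Efficiency Threshold of Barlow Twins]\label{thm:main}
Fix $\sigma,\lambda>0$, $K\ge1$, a loss level $\ell\ge0$ and an integer
$m\ge1$.
\begin{enumerate}
\item[(i)] Let $d>m$, and suppose Assumptions~\ref{ass:poincare} and
\ref{ass:views} hold with $\Loss\le\ell$. Then
$d\,T_m(\bar G)\ge\Phi_m(\ell/\lambda_*)$. Consequently
\[
\epsilon d<\Phi_m(\ell/\lambda_*)\ \Longrightarrow\ \eta\ge1-\frac{m-1}d .
\]
In particular, $\eta=1$ whenever
$\epsilon d<h\bigl((1-\sqrt{\ell/\lambda_*})_+\bigr)$.
\item[(ii)] Let $K>1$, $\ell>0$ and $\beta>\Phi_m(\ell/\lambda)$. For every
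sufficiently large $d$, there is a Gaussian system of width $d$ with
$\Loss\le\ell$ and $\eta\le1-m/d$ at $\epsilon=\beta/d$.
\end{enumerate}
Thus, for $\lambda\le1$, $K>1$ and $\ell>0$, the threshold in (i) is the
largest one that is valid at all widths.
\end{theorem}

\begin{proof}
(i) Put $\delta_i=(1-\nu_i)_+\in[0,1]$. Lemma~\ref{lem:deficit} gives
$\sum_i\delta_i^2\le\ell/\lambda_*$. By Proposition~\ref{prop:fim},
$H\succeq h(R)$. Since $h$ is increasing, the min-max principle shows that the
$i$-th largest eigenvalue of $H$ is at least $h(\nu_i)\ge h(1-\delta_i)$. The
$m$ smallest eigenvalues therefore sum to at least $\Phi_m(\ell/\lambda_*)$.
By Lemma~\ref{lem:mmse}, $\tr H\le d$. This proves the bound on
$T_m(\bar G)=T_m(H)$, and \eqref{eq:tail} gives the rest.

(ii) Multiply a minimizer for $\Phi_m(\ell/\lambda)$ by a factor slightly
below $1$. Since $\ell>0$, we obtain $\delta\in[0,1)^m$ and $\zeta>0$ with
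\[
\lambda\sum_i\delta_i^2+m\zeta\le\ell,\qquad
\beta':=\sum_ih(1-\delta_i)+m\zeta<\beta .
\]
Apply Lemma~\ref{lem:block} to each $\delta_i$, and run the $m$ systems side
by side on independent inputs. Let $D$ be their total width. Append $d-D$
independent standard Gaussian coordinates that are left unchanged by the
augmentation and the encoder.

The result is a Gaussian system in which $C$ and $H$ are block diagonal, and
both equal the identity on the appended block. The losses add, so
$\Loss\le\ell$. The $m$ smallest eigenvalues of $H$ sum to at most $\beta'$,
while $\tr H\ge d-D$. Hence $T_m(\bar G)\le\beta'/(d-D)\le\beta/d$ for large
$d$. Now apply \eqref{eq:tail}.
\end{proof}

In the remaining case $K=1$, the relations $R\preceq I$ and $\tr R=d$ force
$R=I$, and then $H=I$. For fixed $\epsilon$, the theorem gives a guarantee
that depends only on the loss per dimension.

\begin{corollary}[Efficiency at Any Tolerance]\label{cor:eta}
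Under Assumptions~\ref{ass:poincare} and \ref{ass:views}, for all $d$ and
$\epsilon$,
\[
\eta\ge1-\Bigl(\sqrt{\kappa\epsilon}+\sqrt{\frac{\Loss}{\lambda_*d}}\Bigr)^2,
\qquad
\kappa=1+\frac{2K(K-1)}{(1+\sigma^2)(2K+\sigma^2)} .
\]
If $\lambda\le1$ and $K>1$, neither square root can be multiplied by a
constant smaller than $1$.
\end{corollary}

\begin{proof}
By concavity, $h(\nu)\ge\nu/\kappa$ on $[0,1]$. Hence
$\Phi_m(r)\ge(m-\sqrt{mr})/\kappa$. Take $r=\Loss/\lambda_*$ and
$m=d-\deff(\bar G)$, which we may assume is positive. By \eqref{eq:tail} and
Theorem~\ref{thm:main}(i), $\sqrt m(\sqrt m-\sqrt r)\le\kappa\epsilon d$. So
$\sqrt m\le\sqrt r+\sqrt{\kappa\epsilon d}$, which is the stated bound.

For optimality, use Theorem~\ref{thm:main}(ii) with $m=1$. For the first root,
let $\ell\downarrow0$ and $\beta\downarrow1/\kappa$. For the second, take
$\ell=\lambda$ and let $\beta\downarrow0$.
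\end{proof}

When $\Loss$ is too large for Corollary~\ref{cor:eta} to be useful, one can
combine Theorem~\ref{thm:cov} with
$T_m(\bar G)\ge\frac{1+\sigma^2}{K+\sigma^2}T_m(R)$, which follows from
\eqref{eq:ko} and $\tr H\le d$. We end with the case $C=I$ considered in
\cite{zhang}.

\begin{corollary}[Zero Loss]\label{cor:zero}
Let $K>1$. Under Assumptions~\ref{ass:poincare} and \ref{ass:views}, $C=I$
implies $\kappa_{K_0}^{-1}I\preceq H\preceq I$, and hence $\eta=1$ whenever
$\epsilon d<1/\kappa_{K_0}$. Conversely, if $\beta>1/\kappa_1$ and $d$ is
large, some Gaussian system has $C=I$ and $\eta<1$ at $\epsilon=\beta/d$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:deficit} and $\tr R=d$ give $R=I$. The bounds on $H$ follow
from Proposition~\ref{prop:fim} and Lemma~\ref{lem:mmse}, and they give
$d\,T_1(H)\ge1/\kappa_{K_0}$.

For the converse, use Lemma~\ref{lem:clip} with $\nu=s=1$, and fix $n$ such
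that $H_{11}<\beta$. Append $d-n-1$ independent standard Gaussian coordinates
and take identical views. Then $C=I$ and
$T_1(H)\le H_{11}/(d-n-1)\le\beta/d$ for large $d$.
\end{proof}

\section{Discussion and Conclusion}

A small Barlow Twins loss does certify an efficient representation, whatever
the augmentation, provided the representation satisfies a Poincar\'e
inequality. The loss controls linear redundancy through $\Loss/\lambda_*$.
The Poincar\'e constant controls the nonlinear redundancy that the loss cannot
see. Theorem~\ref{thm:main} determines how the two combine in the worst case.

The idealization $C=I$ is misleading in two ways when $K>1$. First,
$\kappa_1>1$, so $C=I$ does not make the FIM isotropic, even for Lipschitz
encoders of Gaussian data. Second, the width-independent threshold is
discontinuous at zero loss. As $\ell\downarrow0$ it tends to $1/\kappa$,
whereas at $\ell=0$ it is at least $1/\kappa_{K_0}>1/\kappa$.
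Lemma~\ref{lem:block} shows why: a wide encoder can contain directions of
variance close to $K$ at an arbitrarily small cost in loss.

\subsection{Limitations and Future Work}

For $\lambda>1$, we locate the threshold only between $\Phi_m(\ell)$ and
$\Phi_m(\ell/\lambda)$. At exactly zero loss, the threshold for $\eta=1$ lies
between $1/\kappa_{K_0}$ and $1/\kappa_1$. The ratio
$(\kappa_{K_0}-1)/(\kappa_1-1)$ tends to $1$ both as $\sigma\to0$ and as
$\sigma\to\infty$, but we do not know the exact value. Unlike
Theorem~\ref{thm:cov}, Theorem~\ref{thm:main} is not claimed to be optimal at
each fixed width.

Our examples are worst cases, and we do not claim that training finds them.
It would be useful to estimate $K$ for trained encoders. Since
Proposition~\ref{prop:fim} does not involve the loss, it can also be combined
with other objectives that control the covariance, such as VICReg
\cite{vicreg}.

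\end{document}
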